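\documentclass[envcountsect]{svjour3}

\smartqed
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\z}{\boldsymbol{z}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\df}{\overset{\mathrm{def}}{=}}

\begin{document}

\title{The Game of Two Identical Cars in Any Dimension: the Exact Miss Distance and the Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In the game of two identical cars, a pursuer and an evader have equal constant speeds and equal minimum turn radii. The barrier of this game has been described analytically on the plane, on the basis of necessary conditions. We determine it in every dimension $d \geq 2$ and prove that each player can enforce the outcome on its side. The largest miss distance that the evader can guarantee is the maximum of an elementary function over the unit sphere, and the barriers for all capture radii are level sets of this maximum. The evader secures this distance by one turn followed by straight motion. For any larger capture radius, a sampled feedback of the pursuer achieves capture within an explicit time. On the plane, the result extends to cars of equal speeds whenever the evader's minimum turn radius does not exceed the pursuer's, and the formula fails for every other ratio of the radii. Optimal feedback controls on the barrier are also given.
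\end{abstract}

\section{Introduction}

In the game of two cars (GTC) of R.~Isaacs \cite{isaacs}, two players move at constant speeds along paths of bounded curvature, and the pursuer tries to come within a given distance of the evader. Conditions for point capture from all initial states are due to E.~Cockayne \cite{cockayne} and G.T.~Rublein \cite{rublein}. J.V.~Breakwell and A.W.~Merz \cite{breakwell} and M.~Pachter and W.M.~Getz \cite{pachter} studied the same question for a positive capture radius. R.~Bera et al.\ \cite{bera} computed the singular surfaces for many parameter values, and A.~Chaudhari and D.~Chakraborty \cite{chaudhari} found time-optimal feedbacks for a superior pursuer that starts far from the evader. Much less is known about capture sets in space. J.~Shinar and S.~Gutman \cite{shinar} solved a game linearized about a collision course, and Y.~Yavin and T.~Miloh \cite{yavin} treated a stochastic version numerically.

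When the pursuer has no advantage, the GTC models collision avoidance in the worst case. The main object is then the barrier, which separates the states that lead to capture from those that allow escape. L.~Meier \cite{meier} constructed capture regions from the reachable sets of the players. T.L.~Vincent et al.\ \cite{vincent} gave an analytical description of the planar barrier for a superior evader. In work on safe control, a subset of the escape set is often certified by following a prescribed evasive maneuver, see Y.~Chen et al.\ \cite{chen}.

The planar game of two identical cars (GTIC) was analyzed by A.W.~Merz \cite{merz}. I.~Mitchell \cite{mitchell} turned this analysis into a test problem for Hamilton--Jacobi solvers, see also \cite{mbt}. The work closest to ours is that of M.~Buzikov and A.~Galyaev \cite{bg}. For every capture radius, they specified the parts of Merz's semipermeable surfaces that form the barrier and gave the feedback controls on them. They also discovered a critical radius $\ell_J \approx 0.671$ at which the arrangement of these parts changes.

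The description in \cite{bg} is confined to the plane and to equal turn radii. It is derived from necessary conditions, and the pattern of intersections of the surfaces is identified from their plotted sections. This approach is hard to carry over to space, where each player has a continuum of extreme turns instead of two.

We remove the restriction on the dimension and prove sufficiency. Let the speeds and minimum turn radii equal one. Let $r \in \mathbb{R}^d$, $d \geq 2$, be the position of the evader relative to the pursuer, and let $p$ and $e$ be the velocities of the pursuer and the evader. Theorem~\ref{th:main} states that the largest miss distance that the evader can guarantee is
\begin{equation}\label{eq:intro}
    W = \max_{|n| = 1}\Bigl[n\cdot r - \bigl(g(\angle(n, e)) - g(\angle(n, p))\bigr)_+\Bigr], \qquad g(s) \df s - \sin s,
\end{equation}
where $s_+ = \max(s, 0)$. The barrier for the capture radius $\ell$ is the part of the level set $W = \ell$ outside the capture ball. For $d = 2$, this one equation replaces all the cut-off conditions of \cite{bg}. For $d \geq 3$, we know of no earlier exact description of the barrier. On the plane, we also treat cars with equal speeds and different turn radii. The corresponding formula is valid at all states if and only if the evader can turn at least as sharply as the pursuer.

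Two ingredients are classical: the comparison of support functions of reachable sets, and the extremal aiming of N.N.~Krasovskii and A.I.~Subbotin \cite{ks}. The main new step is to show that one control of the pursuer counters all maximizers in \eqref{eq:intro} at once. In space, this rests on an inequality between spherical triangles (Lemma~\ref{lem:space}).

Section~\ref{sec:problem} states the game. Section~\ref{sec:main} introduces $W$ and computes its rate of change. Section~\ref{sec:barrier} proves that the level sets of $W$ are the barriers. The controls on the barrier are given in Section~\ref{sec:controls}, and Section~\ref{sec:conclusions} lists the cases that remain open.

\section{Problem formulation}\label{sec:problem}

Both players move in $\mathbb{R}^d$, $d \geq 2$, with unit speed. The minimum turn radius is $1$ for the evader and $R > 0$ for the pursuer, so the GTIC is the case $R = 1$. A state is a triple $\z = (r, p, e) \in \mathbb{R}^{3d}$ with $|p| = |e| = 1$, and
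\begin{equation}\label{eq:dynamics}
    \dot{\z} =
    \begin{bmatrix} \dot r \\ \dot p \\ \dot e \end{bmatrix}
    =
    \begin{bmatrix} e - p \\ \bigl(u - (u\cdot p)p\bigr)/R \\ v - (v\cdot e)e \end{bmatrix}
    \df \f(\z, u, v).
\end{equation}
The control $u$ of the pursuer and the control $v$ of the evader are measurable functions of time with values in the closed unit ball of $\mathbb{R}^d$. For $d = 2$ and $R = 1$, this is the model of \cite{merz,bg} written in a non-rotating frame. Capture occurs when $|r| \leq \ell$, where $\ell > 0$ is the capture radius.

A \emph{sampled feedback} with step $\eta > 0$ chooses $u$ from the current state at the moments $0, \eta, 2\eta, \dots$ and holds it in between. A state belongs to the \emph{capture set} if some sampled feedback leads to capture in bounded time against all controls of the evader. It belongs to the \emph{escape set} if some open-loop control of the evader avoids capture forever against all controls of the pursuer. In both definitions, the winner succeeds even if the opponent knows its strategy in advance. The \emph{barrier} $\mathcal{B}$ is the common boundary of the two sets in the region $|r| > \ell$.

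The main result is proved under the following assumption:
\begin{equation}\label{eq:assumption}
    R = 1 \text{ and } d \geq 2, \qquad \text{or} \qquad R \geq 1 \text{ and } d = 2.
\end{equation}

\section{Main equation}\label{sec:main}

A \emph{direction} is a unit vector $n \in \mathbb{R}^d$. We write $\alpha = \angle(n, p)$ and $\beta = \angle(n, e)$ for its angles with the velocities, taken in $[0, \pi]$. If both players turn toward $n$ at the maximal rate and then move straight, the largest gain of the pursuer along $n$ is
\begin{equation}\label{eq:Gdef}
    G(\alpha, \beta) \df \sup_{t \geq 0}\int_0^t \bigl[\cos\bigl((\alpha - s/R)_+\bigr) - \cos\bigl((\beta - s)_+\bigr)\bigr]\,\mathrm{d}s \geq 0.
\end{equation}
We set
\begin{equation}\label{eq:W}
    F(n, \z) \df n\cdot r - G(\alpha, \beta), \qquad W(\z) \df \max_{|n| = 1} F(n, \z).
\end{equation}
The maximizers are called the \emph{optimal directions} at $\z$.

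The integral in \eqref{eq:Gdef} equals $g(\beta) - g((\beta - t)_+) - Rg(\alpha) + Rg((\alpha - t/R)_+)$. If $R \leq 1$, the integrand stays non-negative once it is non-negative. Hence
\begin{equation}\label{eq:Gsmall}
    G = \bigl(g(\beta) - Rg(\alpha)\bigr)_+, \qquad R \leq 1,
\end{equation}
and \eqref{eq:W} agrees with \eqref{eq:intro} for $R = 1$. If $R \geq 1$, the integrand stays non-positive once it is non-positive. Then $G = 0$ for $\beta \leq \alpha$. For $\beta \geq \alpha$, the supremum is attained when the two angles in the integrand first take a common value $\varepsilon \leq \alpha$. Thus
\begin{equation}\label{eq:Glarge}
    G = g(\beta) - Rg(\alpha) + (R - 1)g(\varepsilon), \qquad R \geq 1, \quad \beta \geq \alpha,
\end{equation}
where $\varepsilon = (R\alpha - \beta)_+/(R - 1)$ for $R > 1$. We put $\varepsilon = 0$ for $R \leq 1$. In all cases $G$ and $W$ are Lipschitz functions.

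\begin{lemma}\label{lem:evader}
    Let $R > 0$, and let $n$ be optimal at the initial state $\z_0$. If the evader turns toward $n$ at the maximal rate and then moves straight, then $|r(t)| \geq W(\z_0)$ for all $t \geq 0$ and all controls of the pursuer.
\end{lemma}
\begin{proof}
    Let $\alpha$, $\beta$ be the initial angles. We have $\angle(n, e(s)) = (\beta - s)_+$ and $\angle(n, p(s)) \geq (\alpha - s/R)_+$. Integration of $n\cdot\dot r = n\cdot e - n\cdot p$ gives $n\cdot r(t) \geq n\cdot r(0) - G(\alpha, \beta) = W(\z_0)$. \qed
\end{proof}

The unit vectors that turn the players toward $n$ are
\begin{equation*}
    p_n \df \frac{n - p\cos\alpha}{\sin\alpha}, \qquad e_n \df \frac{n - e\cos\beta}{\sin\beta},
\end{equation*}
with the convention $p_n = 0$ for $\alpha = 0$. Where $G > 0$, we have $\partial G/\partial\alpha = -RA_n$ and $\partial G/\partial\beta = B_n$ with
\begin{equation}\label{eq:AB}
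    A_n \df \cos\varepsilon - \cos\alpha, \qquad B_n \df \cos\varepsilon - \cos\beta.
\end{equation}
For $R > 1$, these quantities vanish at $\alpha = \beta$, so $G$ is continuously differentiable. For $R = 1$, it has a kink there.

Fix $n$ with $G > 0$ and $\alpha, \beta < \pi$. Then $\dot\alpha = -u\cdot p_n/R$, $\dot\beta = -v\cdot e_n$, and $n\cdot\dot r = A_n - B_n$. Hence the derivative of $F(n, \z)$ along \eqref{eq:dynamics} is
\begin{equation}\label{eq:H}
    H_n(u, v) \df A_n(1 - u\cdot p_n) - B_n(1 - v\cdot e_n).
\end{equation}
This remains true at $\alpha = 0$. Indeed, $\varepsilon = 0$ nearby, and $g(\alpha)$ is a $C^1$ function of $\cos\alpha \in (-1, 1]$ with derivative $-\tan(\alpha/2)$.

From here to the end of Section~\ref{sec:capture}, we assume $R \geq 1$. Since $G \geq 0$, and $G = 0$ for $n \perp p - e$, we have
\begin{equation}\label{eq:scaling}
    0 \leq W(\z) \leq |r|, \qquad W(sr, p, e) \leq sW(r, p, e) \quad \text{for } 0 \leq s \leq 1.
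\end{equation}
We study $W$ on the open set $\Omega \df \{\z:\: 0 < W(\z) < |r|\}$. On this set $p \neq e$, because $p = e$ implies $W = |r|$.

\begin{lemma}\label{lem:directions}
    If $n$ is optimal at $\z \in \Omega$, then $\alpha \leq \beta$ and $0 < \beta < \pi$. If moreover $R = 1$, then
    \begin{equation}\label{eq:lagrange}
        r = \lambda n + Sp - Te, \qquad \lambda = W + \beta - \alpha + S - T,
    \end{equation}
    where
    \begin{equation}\label{eq:ST}
        \begin{cases}
            S = \tan\frac\alpha2, \quad T = \tan\frac\beta2, & \alpha < \beta;\\
            0 \leq S = T \leq \tan\frac\alpha2, & \alpha = \beta.
        \end{cases}
    \end{equation}
\end{lemma}
\begin{proof}
    If $\alpha > \beta$, then $G = 0$ near $n$. So $n$ is a local maximizer of $n\cdot r$ on the sphere, and $W = |r|$, which is excluded. Hence $\alpha \leq \beta$, and $\beta > 0$ since $p \neq e$. On a great circle through $-e$ with arc length $s$, we have $\beta = \pi - |s|$ and $F = F(-e, \z) + cs + (1 + \cos\varepsilon)|s| + o(s)$ with a constant $c$. Here $\varepsilon \leq \alpha < \pi$, so $-e$ is not optimal.

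    Let $R = 1$. On the hemisphere $n\cdot(p - e) \geq 0$, the function $F$ equals
    \begin{equation*}
        F^\circ \df n\cdot r + g(\alpha) - g(\beta).
    \end{equation*}
    Its gradient on the sphere is the tangential part of $r - p\tan\frac\alpha2 + e\tan\frac\beta2$. For $\alpha < \beta$, this gives the first relation in \eqref{eq:lagrange} with some $\lambda$. For $\alpha = \beta$, the direction $n$ maximizes $n\cdot r$ on the opposite hemisphere, so $r = \lambda n + S(p - e)$ with $S \geq 0$. It also maximizes $F^\circ$ on the first hemisphere, which gives $S \leq \tan\frac\alpha2$. To find $\lambda$, multiply the first relation by $n$ and use $n\cdot r = W + g(\beta) - g(\alpha)$ and $\tan\frac s2\cos s = \sin s - \tan\frac s2$. \qed
\end{proof}

For $R = 1$ and an optimal direction with $\alpha = \beta$, we replace \eqref{eq:AB} by $A_n = B_n \df S\sin\alpha$. Then every optimal direction at $\z \in \Omega$ satisfies
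\begin{equation}\label{eq:order}
    0 \leq A_n \leq B_n.
\end{equation}
Let $\dot W(\z; u, v)$ denote the right derivative of $W$ along the motion that starts at $\z$ with constant controls $u$, $v$.

\begin{lemma}\label{lem:derivative}
    For $\z \in \Omega$, the derivative $\dot W(\z; u, v)$ exists and equals the maximum of $H_n(u, v)$ over the optimal directions.
\end{lemma}
\begin{proof}
    We use Danskin's theorem \cite{danskin} in the following form. Let $\phi(n, t)$ be continuous, with $n$ in a compact set, and let $\partial\phi/\partial t$ exist and be continuous near the points $(n, 0)$ at which $n$ maximizes $\phi(\cdot, 0)$. Then the right derivative of $\max_n\phi(n, t)$ at $t = 0$ is the largest value of $\partial\phi/\partial t$ at these points. For $R > 1$, it suffices to take $\phi = F(n, \z(t))$.

    Let $R = 1$. For small $t$, Lemma~\ref{lem:directions} shows that $W(\z(t))$ is the maximum of $F^\circ$ over the hemisphere $n\cdot(p(t) - e(t)) \geq 0$. Choose a smooth family of rotations $Q(t)$, with $Q(0)$ the identity, that carries the initial hemisphere onto the current one. Take $\phi = F^\circ(Q(t)n, \z(t))$ on the initial hemisphere.

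    At an optimal direction with $\alpha < \beta$, the gradient of $F^\circ$ on the sphere vanishes, so $\partial\phi/\partial t = H_n$. At one with $\alpha = \beta$, add to $F^\circ$ the term $\kappa\, n\cdot(p - e)$ with the constant $\kappa = \tan\frac\alpha2 - S$. This term vanishes along $(Q(t)n, \z(t))$, and the sum has zero gradient on the sphere by \eqref{eq:lagrange}. Therefore $\partial\phi/\partial t = n\cdot\dot r - S\,n\cdot\dot p + S\,n\cdot\dot e = H_n$. \qed
\end{proof}

The level sets of $W$ have edges, so we write Isaacs' condition of semipermeability in the form
\begin{equation}\label{eq:main}
    \max_{|v| \leq 1}\min_{|u| \leq 1} \dot W(\z; u, v) = 0.
\end{equation}
The choice $v = e_n$ with an optimal $n$ shows that the left side is non-negative. If the optimal direction is unique, the reply $u = p_n$ proves \eqref{eq:main}. It remains to examine the states with several optimal directions.

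\section{Barrier}\label{sec:barrier}

By \eqref{eq:H} and \eqref{eq:order}, the inequality $H_n(u, v) \leq 0$ holds whenever
\begin{equation}\label{eq:match}
    u\cdot p_n \geq v\cdot e_n.
\end{equation}
To satisfy this condition for several optimal directions at once, we need to know how they are placed relative to each other.

\subsection{Optimal directions on the plane}

\begin{lemma}\label{lem:plane}
    Let $\z \in \Omega$, and let $r$, $p$, $e$ lie in a two-dimensional subspace $\Pi$.
    \begin{itemize}
        \item[(a)] In $\Pi$, there is at most one optimal direction on each side of $e$.
        \item[(b)] If $R = 1$ and $p \neq -e$, then all optimal directions lie in $\Pi$.
    \end{itemize}
\end{lemma}
\begin{proof}
    (a) The directions in $\Pi$ that lie strictly on one side of $e$ and satisfy $\alpha \leq \beta$ form an arc. We parametrize it by $\beta \in (0, \pi)$, so that $\alpha = |\beta - \beta_0|$ with a constant $\beta_0$. The functions $g(|s|)$ and $g(s_+)$ are of class $C^2$, and $\varepsilon = 0$ near $\alpha = 0$. Hence \eqref{eq:Glarge} is a $C^2$ function on the arc. Where $\varepsilon > 0$, it is affine in $\beta$ with slope $(\pm R - 1)/(R - 1)$, of absolute value at least one. Since $g'' \geq 0$ and $g''(s) + g(s) = s$ on $[0, \pi]$, we get
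    \begin{equation*}
        G'' + G \geq \beta - R\alpha + (R - 1)\varepsilon \geq 0.
    \end{equation*}
    Thus $w = W + G - n\cdot r$ satisfies $w \geq 0$ and $w'' + w \geq W > 0$. Suppose that $w$ vanishes at $\beta_1$ and $\beta_1 + L$, where $0 < L < \pi$. Put $\chi = \sin(\pi(\beta - \beta_1)/L)$ and integrate by parts between these points:
    \begin{equation*}
        0 < \int (w'' + w)\chi\,\mathrm{d}\beta = \Bigl(1 - \frac{\pi^2}{L^2}\Bigr)\int w\chi\,\mathrm{d}\beta \leq 0.
    \end{equation*}
    This is impossible.

    (b) Let $n \notin \Pi$ be optimal. Then $\lambda = 0$ in \eqref{eq:lagrange}. It follows that $\alpha < \beta$, since $\lambda = W > 0$ for $\alpha = \beta$. The projection of $n$ on $\Pi$ lies in the open unit disk, and $p$, $e$ form a basis of $\Pi$. So we can vary $\cos\alpha$ in both directions while keeping $\beta$ fixed. Under this variation $n\cdot r$ is affine in $\cos\alpha$, and $g(\alpha)$ is strictly convex in $\cos\alpha$, its derivative being $-\tan\frac\alpha2$. Hence $F^\circ$ has no local maximum at $n$, a contradiction. \qed
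\end{proof}

\subsection{Optimal directions in space}

Let $R = 1$, $\z \in \Omega$, and let $r$, $p$, $e$ be linearly independent. By \eqref{eq:lagrange}, $\lambda \neq 0$, and all optimal directions lie in the span of these vectors. Put $\theta = \angle(p, e)$, $\vartheta = \theta/2$, and choose orthonormal coordinates in the span such that
\begin{equation*}
    p = (\cos\vartheta, \sin\vartheta, 0), \quad e = (\cos\vartheta, -\sin\vartheta, 0), \quad r = (r_1, r_2, h), \quad h > 0.
\end{equation*}
An optimal direction satisfies $\lambda n_3 = h$. Changing the sign of $n_3$ preserves $\alpha$ and $\beta$, so $n_3 > 0$ and $\lambda > 0$.

Let $\varphi, \psi \in (0, \pi)$ be the angles of the spherical triangle $p$, $e$, $n$ at the vertices $p$ and $e$. With $k = (0, 0, 1)$, $\hat e = (e - p\cos\theta)/\sin\theta$, and $\hat p = (p - e\cos\theta)/\sin\theta$, we have
\begin{equation}\label{eq:bank}
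    p_n = \hat e\cos\varphi + k\sin\varphi, \qquad e_n = \hat p\cos\psi + k\sin\psi.
\end{equation}
So $\varphi$ and $\psi$ are the inclinations of the planes in which the players turn. Subscripts will indicate the direction to which a quantity belongs.

\begin{lemma}\label{lem:space}
    Any two optimal directions $m$, $n$ satisfy $|\varphi_m - \varphi_n| \leq |\psi_m - \psi_n|$.
\end{lemma}
\begin{proof}
    We first collect formulas for one optimal direction $n$. Put $\sigma = (\alpha + \beta)/2$ and $\delta = (\beta - \alpha)/2$. The triangle is non-degenerate, so $0 \leq \delta < \vartheta < \sigma < \pi - \vartheta$. Computing $n\cdot(p \pm e)$ gives
    \begin{equation}\label{eq:coordinates}
        n_1\cos\vartheta = \cos\sigma\cos\delta, \qquad n_2\sin\vartheta = \sin\sigma\sin\delta.
    \end{equation}
    Hence $q = n_3\sin\vartheta\cos\vartheta$ satisfies $q^2 = (\sin^2\sigma - \sin^2\vartheta)(\sin^2\vartheta - \sin^2\delta)$. The half-angle formulas of spherical trigonometry read
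    \begin{equation}\label{eq:half}
        \tan\frac\varphi2 = \frac{\sin(\sigma - \vartheta)\sin(\vartheta + \delta)}{q}, \qquad
        \tan\frac\psi2 = \frac{\sin(\sigma - \vartheta)\sin(\vartheta - \delta)}{q}.
    \end{equation}
    For $X = \ln\tan\frac\varphi2$ and $Y = \ln\tan\frac\psi2$, they yield
    \begin{equation}\label{eq:XY}
        X + Y = \ln\frac{\sin(\sigma - \vartheta)}{\sin(\sigma + \vartheta)}, \qquad
        X - Y = \ln\frac{\sin(\vartheta + \delta)}{\sin(\vartheta - \delta)}.
    \end{equation}
    The first expression strictly increases with $\sigma$ and changes sign under $\sigma \mapsto \pi - \sigma$. The second strictly increases with $\delta$ and vanishes at $\delta = 0$. In particular, $\varphi \geq \psi$. Multiplying \eqref{eq:lagrange} by $\hat e$ and by $\hat p$, we also obtain
    \begin{equation}\label{eq:cot}
        h\cot\varphi = r\cdot\hat e + T\sin\theta, \qquad h\cot\psi = r\cdot\hat p - S\sin\theta.
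    \end{equation}
    Now let $m \neq n$.

    \emph{Case 1: $\delta_m > 0$ and $\delta_n > 0$.} We write $\Delta$ for the value at $m$ minus the value at $n$, and a bar for the mean of the two values. Assume $\Delta\alpha \geq 0$. The differences $\Delta\alpha$, $\Delta\beta$ are not both zero. By \eqref{eq:cot}, $\Delta Y$ has the sign of $\Delta\alpha$, and $\Delta X$ has the sign of $-\Delta\beta$. If $\Delta\beta \geq 0$, then $\Delta\sigma > 0$ and $\Delta(X - Y) < 0$. If $\Delta\beta < 0$, then $\Delta\delta < 0$ and $\Delta(X + Y) > 0$. In both situations, \eqref{eq:XY} gives $\Delta\sigma > 0 > \Delta\delta$, and therefore
    \begin{equation}\label{eq:signs}
        |\Delta\beta| < \Delta\alpha, \qquad |\Delta X| < \Delta Y.
    \end{equation}

    Suppose first that $S_mS_nT_mT_n \geq 1$. Since $ST = (\cos\delta - \cos\sigma)/(\cos\delta + \cos\sigma)$, this means
    \begin{equation*}
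        \frac{\cos\sigma_m}{\cos\delta_m} + \frac{\cos\sigma_n}{\cos\delta_n} \leq 0.
    \end{equation*}
    If $\cos\sigma_n > 0$, then $\cos\delta_n < \cos\delta_m$ gives $\cos\sigma_m + \cos\sigma_n \leq 0$. If $\cos\sigma_n \leq 0$, the same inequality follows from $\sigma_m > \sigma_n$. Hence $\sigma_m + \sigma_n \geq \pi$, and $\bar X \geq |\bar Y|$ by \eqref{eq:XY}. Together with \eqref{eq:signs}, this gives
    \begin{equation*}
        \tan\frac{|\Delta\varphi|}2 = \frac{\sinh(|\Delta X|/2)}{\cosh\bar X} \leq \frac{\sinh(|\Delta Y|/2)}{\cosh\bar Y} = \tan\frac{|\Delta\psi|}2.
    \end{equation*}

    Suppose next that $S_mS_nT_mT_n < 1$. As $S_mS_n < T_mT_n$, the numbers
    \begin{equation*}
        a = \frac{1 - S_mS_n}{1 + S_mS_n}, \qquad b = \frac{1 - T_mT_n}{1 + T_mT_n}
    \end{equation*}
    satisfy $a > |b|$. Put $C = 1 + m\cdot n > 0$. The value $W$ in \eqref{eq:lagrange} is the same for $m$ and $n$, so
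    \begin{equation}\label{eq:difference}
        \lambda_m m - \lambda_n n = e\,\Delta T - p\,\Delta S, \qquad \Delta\lambda = \Delta\beta - \Delta\alpha + \Delta S - \Delta T.
    \end{equation}
    Multiply the first relation by $m + n$ and substitute the second:
    \begin{equation}\label{eq:level}
        C(\Delta\alpha - \Delta\beta) = (C + \cos\alpha_m + \cos\alpha_n)\Delta S - (C + \cos\beta_m + \cos\beta_n)\Delta T.
    \end{equation}
    Let $U = \cos\Delta\alpha - m\cdot n$ and $V = \cos\Delta\beta - m\cdot n$. The identities
    \begin{equation*}
        \cos\alpha_m + \cos\alpha_n = a(1 + \cos\Delta\alpha) = a(C + U), \qquad (1 + a)\Delta S = 2\tan\frac{\Delta\alpha}2,
    \end{equation*}
    and their analogues for $\beta$ turn \eqref{eq:level} into
    \begin{equation*}
        aU\Delta S - bV\Delta T = C\Bigl[\Bigl(\Delta\alpha - 2\tan\frac{\Delta\alpha}2\Bigr) - \Bigl(\Delta\beta - 2\tan\frac{\Delta\beta}2\Bigr)\Bigr].
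    \end{equation*}
    The right side is negative by \eqref{eq:signs}, because $s - 2\tan\frac s2$ strictly decreases on $(-\pi, \pi)$. By the spherical law of cosines,
    \begin{align*}
        U &= \sin\alpha_m\sin\alpha_n(1 - \cos\Delta\varphi) = |\det(p, m, n)|\tan\frac{|\Delta\varphi|}2,\\
        V &= \sin\beta_m\sin\beta_n(1 - \cos\Delta\psi) = |\det(e, m, n)|\tan\frac{|\Delta\psi|}2.
    \end{align*}
    In particular $V \geq 0$, so $a > |b|$ implies $U\Delta S < V|\Delta T|$. Multiplying the first relation in \eqref{eq:difference} by $m \times n$ gives $|\det(p, m, n)|\,\Delta S = |\det(e, m, n)|\,|\Delta T|$. Hence $|\Delta\varphi| < |\Delta\psi|$.

    \emph{Case 2: one of $\delta_m$, $\delta_n$ is zero.} Let $\delta_m = 0$. Then $\varphi_m = \psi_m$, and \eqref{eq:lagrange} gives $\lambda_m = W$ and $Wm = (r_1, 0, h)$. This determines $m$, so $\delta_n > 0$. In the rest of the proof, quantities without a subscript belong to $n$. Put
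    \begin{equation*}
        D = T - S = \frac{2\sin\delta}{\cos\sigma + \cos\delta} > 0.
    \end{equation*}
    By \eqref{eq:lagrange}, $r_1 = \lambda n_1 - D\cos\vartheta$ and $W = \lambda + D - 2\delta$. We claim that
    \begin{equation}\label{eq:claim}
        \lambda\cos\sigma\sin^2\delta \leq D\sin^2\vartheta\cos\delta.
    \end{equation}
    Assume the opposite. Then $0 < \cos\sigma < \cos\delta$, so $\lambda\sin^2\delta > D\sin^2\vartheta$. Consequently, $\lambda > D$ and $\lambda n_2^2 > D\sin^2\sigma$. Also,
    \begin{equation*}
        D(1 + \cos\sigma) \geq \frac{4\sin\delta}{1 + \cos\delta} = 4\tan\frac\delta2 \geq 2\delta,
    \end{equation*}
    so $W \geq \lambda - D\cos\sigma > 0$. On the other hand, $W^2 = r_1^2 + \lambda^2n_3^2$, and \eqref{eq:coordinates} gives
    \begin{align*}
        W^2 - (\lambda - D\cos\sigma)^2 &= -\lambda^2n_2^2 + 2\lambda D\cos\sigma(1 - \cos\delta) + D^2(\sin^2\sigma - \sin^2\vartheta)\\
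        &< \lambda D\bigl[-\sin^2\sigma + \sin^2\delta + (\sin^2\sigma - \sin^2\vartheta)\bigr] < 0.
    \end{align*}
    Here we used $2\cos\sigma \leq 1 + \cos\delta$ and $\delta < \vartheta$. The contradiction proves \eqref{eq:claim}.

    For any optimal direction, \eqref{eq:half} and $\lambda n_3 = h$ imply
    \begin{equation*}
        h\sin\vartheta\cos\vartheta\cot\frac{\varphi + \psi}2 = \frac{\lambda\cos\sigma(\sin^2\vartheta - \sin^2\delta)}{\cos\delta}.
    \end{equation*}
    For $m$, the right side equals $r_1\cos\vartheta\sin^2\vartheta = (\lambda\cos\sigma\cos\delta - D\cos^2\vartheta)\sin^2\vartheta$. Subtracting the formula for $m$ from the formula for $n$, we get
    \begin{equation*}
        h\tan\vartheta\Bigl(\cot\frac{\varphi_n + \psi_n}2 - \cot\frac{\varphi_m + \psi_m}2\Bigr) = D\sin^2\vartheta - \frac{\lambda\cos\sigma\sin^2\delta}{\cos\delta} \geq 0.
    \end{equation*}
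    Thus $\varphi_n - \varphi_m \leq \psi_m - \psi_n$. Since $\varphi_m = \psi_m$ and $\varphi_n \geq \psi_n$, we also have $\varphi_m - \varphi_n \leq \psi_m - \psi_n$. \qed
\end{proof}

\subsection{Semipermeability}

\begin{lemma}\label{lem:reply}
    Assume \eqref{eq:assumption}. For every $\z \in \Omega$ and every $|v| \leq 1$, there is $|u| \leq 1$ with $\dot W(\z; u, v) \leq 0$. Thus \eqref{eq:main} holds on $\Omega$.
\end{lemma}
\begin{proof}
    By Lemma~\ref{lem:derivative}, we need $H_n(u, v) \leq 0$ for all optimal $n$. If $p = -e$, then $p_n = e_n$ for all of them, and $u = v$ satisfies \eqref{eq:match}.

    Let $p \neq -e$, and let $r$ lie in the plane of $p$ and $e$. This covers the remaining states for $d = 2$. By Lemma~\ref{lem:plane}, there are at most two optimal directions, and they lie in this plane. Suppose that there are two, $m$ and $n$, with $p_m = -p_n \neq 0$. As $e_m = -e_n$, the control $u = (v\cdot e_n)p_n$ gives equality in \eqref{eq:match} for both. Otherwise, all nonzero vectors $p_n$ coincide, and we take $u$ equal to this vector, or $u = 0$ if there is none. Then $A_n(1 - u\cdot p_n) = 0$ for all optimal $n$, because $A_n = 0$ when $p_n = 0$.

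    Finally, let $r$, $p$, $e$ be linearly independent, so that $R = 1$. Following McShane's extension of Lipschitz functions \cite{mcshane}, put
    \begin{equation}\label{eq:reply}
        \begin{gathered}
            \psi^* = \arccos(v\cdot\hat p), \qquad \varphi^* = \min_m\bigl(\varphi_m + |\psi^* - \psi_m|\bigr),\\
            u = \hat e\cos\varphi^* + k\sin\varphi^*,
        \end{gathered}
    \end{equation}
    where $m$ runs over the compact set of optimal directions. Lemma~\ref{lem:space} gives $|\varphi^* - \varphi_n| \leq |\psi^* - \psi_n| \leq \pi$ for every optimal $n$. Since $v\cdot k \leq \sin\psi^*$, it follows from \eqref{eq:bank} that
    \begin{equation*}
        u\cdot p_n = \cos(\varphi^* - \varphi_n) \geq \cos(\psi^* - \psi_n) \geq v\cdot e_n.
    \end{equation*}
    This is \eqref{eq:match}. \qed
\end{proof}

\subsection{Capture set and barrier}\label{sec:capture}

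\begin{theorem}\label{th:main}
    Let $R = 1$ and $d \geq 2$, or let $R \geq 1$ and $d = 2$. Let $\z_0$ be any initial state, and let $W$ be given by \eqref{eq:W}.
    \begin{itemize}
        \item[(a)] The evader has an open-loop control that ensures $|r(t)| \geq W(\z_0)$ for all $t \geq 0$.
        \item[(b)] For every $\ell > W(\z_0)$, the pursuer has a sampled feedback that ensures $|r(t)| \leq \ell$ for some $t \leq 4\pi^2/(\ell - W(\z_0))$.
        \item[(c)] For every $\ell > 0$, the barrier is $\mathcal{B} = \{\z:\: W(\z) = \ell < |r|\}$. The closure of the capture set is $\{W \leq \ell\}$, and its sections with fixed $p$, $e$ are compact and convex.
    \end{itemize}
    In particular, $W$ is the value of the game with the payoff $\inf_{t \geq 0}|r(t)|$.
\end{theorem}
\begin{proof}
    Statement (a) is Lemma~\ref{lem:evader}. For (b), we use extremal aiming \cite{ks}. Put $\ell_2 = (W(\z_0) + \ell)/2$ and $t^* = 2\pi^2/(\ell - \ell_2)$. Choose $\ell_1 \in (W(\z_0), \ell_2)$ and let $\mathcal{K} = \{W \leq \ell_1\}$. At a sampling moment $t_i = i\eta$, the pursuer finds a point $\y \in \mathcal{K}$ nearest to $\z_i = \z(t_i)$ in $\mathbb{R}^{3d}$. It applies a control $u_i$ that minimizes $(\z_i - \y)\cdot\f(\y, u, v)$ over $u$. This choice does not depend on $v$.

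    We claim that if the $r$-component of $\y$ has norm greater than $\ell_1$, then
    \begin{equation}\label{eq:aiming}
        (\z_i - \y)\cdot\f(\y, u_i, v) \leq 0 \quad \text{for all } |v| \leq 1.
    \end{equation}
    Fix $v$. There is a constant $u$ for which the motion $\y(s)$ from $\y$ satisfies $W(\y(s)) \leq \ell_1 + o(s)$. This is obvious if $W(\y) < \ell_1$. Otherwise $\y \in \Omega$, and Lemma~\ref{lem:reply} applies. By \eqref{eq:scaling}, multiplying the $r$-component by $1 - o(s)$ returns $\y(s)$ to $\mathcal{K}$. So $\mathcal{K}$ contains points $\y + s\f(\y, u, v) + o(s)$ as $s \to +0$. Since $\y$ is a nearest point, $(\z_i - \y)\cdot\f(\y, u, v) \leq 0$, and \eqref{eq:aiming} follows from the choice of $u_i$.

    Let $\rho(t)$ be the distance from $\z(t)$ to $\mathcal{K}$, and let $\eta \leq 1$. The function $\f$ is bounded and is Lipschitz in the state. Expanding $|\z(t) - \y|^2$ and using \eqref{eq:aiming}, we obtain
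    \begin{equation}\label{eq:step}
        \rho^2(t) \leq (1 + M\eta)\rho^2(t_i) + M\eta^2, \qquad t_i \leq t \leq t_{i+1},
    \end{equation}
    with a constant $M$ that depends only on these two bounds for $\f$. Choose $\rho_* \in (0, \ell - \ell_1)$ such that $W \leq \ell_2$ within the distance $\rho_*$ of $\mathcal{K}$. Then choose $\eta$ with $\eta\exp(M(t^* + 1)) \leq \rho_*^2$.

    Suppose that $|r(t)| > \ell$ on $[0, t^*]$. If $t_i \leq t^*$ and $\rho(t_i) \leq \rho_*$, the hypothesis of \eqref{eq:aiming} holds. As $\rho(0) = 0$, induction with \eqref{eq:step} gives $\rho^2(t) \leq \eta((1 + M\eta)^{i+1} - 1) \leq \rho_*^2$ on $[t_i, t_{i+1}]$. Hence $W(\z(t)) \leq \ell_2$ on $[0, t^*]$.

    It remains to show that the distance decreases. For $n = r/|r|$, we have $G(\alpha, \beta) \geq |r| - W \geq |r| - \ell_2 > 0$, so $\beta > \alpha$. By \eqref{eq:AB}, $G \leq 2(\beta - \alpha)$. Therefore
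    \begin{equation*}
        -\frac{\mathrm{d}|r|}{\mathrm{d}t} = \cos\alpha - \cos\beta \geq 2\sin^2\frac{\beta - \alpha}2 \geq \frac{2(\beta - \alpha)^2}{\pi^2} \geq \frac{(|r| - \ell_2)^2}{2\pi^2}.
    \end{equation*}
    Integration gives $|r(t^*)| - \ell_2 \leq 2\pi^2/t^* = \ell - \ell_2$. This contradiction proves (b).

    By (a) and (b), the open set $\{W > \ell\}$ lies in the escape set, and the open set $\{W < \ell\}$ lies in the capture set. If $W(\z) = \ell$, then \eqref{eq:scaling} shows that shrinking $r$ gives $W < \ell$ and stretching $r$ gives $W > \ell$. This identifies the barrier and the closure of the capture set. Its sections are convex because $W$ is a maximum of affine functions of $r$, and compact because $G$ is bounded. \qed
\end{proof}

\begin{corollary}\label{cor:parametric}
    Let $R = 1$ and $d \geq 2$.
    \begin{itemize}
        \item[(a)] A state with $|r| > \ell$ belongs to $\mathcal{B}$ if and only if $W \leq \ell$ and
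        \begin{equation}\label{eq:parametric}
            r = (\ell + \beta - \alpha)n + S(n + p) - T(n + e)
        \end{equation}
        for some direction $n$ with $\alpha \leq \beta < \pi$ and some $S$, $T$ satisfying \eqref{eq:ST}.
        \item[(b)] If $r$, $p$, $e$ lie in a two-dimensional subspace $\Pi$, then $W$ equals the value of the game confined to $\Pi$.
    \end{itemize}
\end{corollary}
\begin{proof}
    (a) Since $\mathcal{B} \subset \Omega$, necessity follows from \eqref{eq:lagrange}. Conversely, \eqref{eq:parametric} gives $F(n, \z) = \ell$, so $W \geq \ell$.

    (b) We need an optimal direction in $\Pi$. If $W = 0$, take $n \in \Pi$ with $n \perp p - e$ and $n\cdot r \geq 0$. If $W = |r| > 0$, take $r/|r|$. In $\Omega$, Lemma~\ref{lem:plane}(b) applies unless $p = -e$. In that case, an optimal direction can be rotated about the axis $p$ into $\Pi$ without decreasing $n\cdot r$. \qed
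\end{proof}

For $d = 2$, formula \eqref{eq:parametric} reproduces the known surfaces. In the notation of \cite{bg}, the directions with $\alpha = \beta$ give $\mathcal{B}_\mathcal{P}^\upsilon$ for $S < \tan\frac\alpha2$ and $\mathcal{B}_\mathcal{PL}^\upsilon$ for $S = \tan\frac\alpha2$. The direction $n = p$ gives the universal lines $\mathcal{B}_\mathcal{UL}^\upsilon$. The other directions give the tributaries $\mathcal{B}_\mathcal{TS}^\upsilon$ and $\mathcal{B}_\mathcal{TD}^\upsilon$, with $\tau_1 = \beta - \alpha$ and $\tau_2 = \alpha$. The inequality $W \leq \ell$ removes the redundant parts on both sides of $\ell_J$.

\subsection{A more agile pursuer}

The following statement shows that the condition $R \geq 1$ in the planar part of Theorem~\ref{th:main} is sharp.

\begin{proposition}\label{prop:sharp}
    Let $d = 2$ and $0 < R < 1$. There are states $\z_0$ with arbitrarily large $W(\z_0)$ from which the evader can guarantee a miss distance strictly greater than $W(\z_0)$.
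\end{proposition}
\begin{proof}
    Fix $\beta_* \in (0, \pi)$ and consider the state with $p = e$ and $r = -(1 - R)e\tan\frac{\beta_*}2$. By \eqref{eq:Gsmall}, $F$ depends only on $\beta$, and
    \begin{equation*}
        \frac{\mathrm{d}F}{\mathrm{d}\beta} = (1 - R)\sin\beta\Bigl(\tan\frac{\beta_*}2 - \tan\frac\beta2\Bigr).
    \end{equation*}
    So there are exactly two optimal directions, both with $\beta = \beta_*$. The value $W = (1 - R)(\tan\frac{\beta_*}2 - \beta_*)$ tends to infinity as $\beta_* \to \pi$.

    Let $W_+$ and $W_-$ be the maxima of $F$ over the closed half-circles on the two sides of $e$. Small opposite shifts of $r$, perpendicular to $e$, give $W_+ - W_-$ opposite signs. These signs persist when $p$ is rotated by a sufficiently small nonzero angle. Hence there is an arbitrarily close state $\z_0$ with $p \neq e$ and $W_+ = W_-$. It has optimal directions $m$, $n$ close to the original ones. Thus $G > 0$ at both, $p_m = -p_n$, and $e_m = -e_n$. We label them so that $p$ has been rotated away from $n$. Then $\alpha_n > \beta_n$ and $A_n > B_n$.

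    Let the evader apply the constant control $v = e_m$. For every $u$, \eqref{eq:H} gives
    \begin{equation*}
        A_mH_n(u, v) + A_nH_m(u, v) = 2A_m(A_n - B_n) > 0.
    \end{equation*}
    By continuity, a fixed weighted mean of $F(n, \z(t))$ and $F(m, \z(t))$ grows at a rate at least $c > 0$ on a short interval $[0, t_1]$, whatever the pursuer does. Hence $W(\z(t_1)) \geq W(\z_0) + ct_1$. Since $G > 0$ at $n$, we have $|r(0)| > W(\z_0)$. For small $t_1$, the distance therefore exceeds $W(\z_0) + ct_1$ on $[0, t_1]$. From the moment $t_1$ on, the evader uses Lemma~\ref{lem:evader} with the state $\z(t_1)$. \qed
\end{proof}

\section{Optimal feedback controls on the barrier}\label{sec:controls}

The maximization in \eqref{eq:W} that tests whether a state lies on the barrier also supplies the controls.

\begin{proposition}\label{prop:controls}
    Assume \eqref{eq:assumption}, and let $n$ be an optimal direction at $\z \in \mathcal{B}$. The control $v^* = e_n$ ensures $\dot W \geq 0$ for all $u$. If $n$ is the only optimal direction, then $u^* = p_n$ ensures $\dot W \leq 0$ for all $v$. If there are several, then $\dot W \leq 0$ is ensured by the reply to $v$ constructed in the proof of Lemma~\ref{lem:reply}.
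\end{proposition}
\begin{proof}
    We have $\mathcal{B} \subset \Omega$. By \eqref{eq:H} and \eqref{eq:order}, $H_n(u, e_n) \geq 0 \geq H_n(p_n, v)$. It remains to apply Lemmas~\ref{lem:derivative} and~\ref{lem:reply}. \qed
\end{proof}

Thus both players steer toward the same direction $n$. If $r$, $p$, $e$ are linearly independent, they do so in different planes, with the inclinations given by \eqref{eq:bank}. At states with several optimal directions, the pursuer's reply may depend on the evader's current control. By Theorem~\ref{th:main}(b), it can do without this information at the cost of an arbitrarily small increase of the capture radius.

The evader's rule is insensitive to errors in the maximization. The proof of Lemma~\ref{lem:evader} applies to any direction $n$ and guarantees the distance $F(n, \z_0)$. An approximate maximizer therefore loses at most its error in the value of $F$.

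\section{Conclusions}\label{sec:conclusions}

The guaranteed miss distance of the GTIC is given by \eqref{eq:intro} in every dimension $d \geq 2$. This determines the barrier for all capture radii, with winning strategies on both sides of it. The sections of the closed capture set with fixed velocities are convex, and a planar encounter has the same value whether or not the players may leave the plane. For planar cars of equal speeds, formula \eqref{eq:W} gives the miss distance at all states precisely when $R \geq 1$.

We have not treated unequal speeds, nor unequal turn radii in dimension $d \geq 3$; the proof of Lemma~\ref{lem:space} uses $R = 1$ throughout. The time in Theorem~\ref{th:main}(b) is only an upper bound, and the optimal capture time in space remains to be found.

\end{document}
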